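# SHARP STEP SIZE LIMITS FOR THE MODIFIED METHOD OF MULTIPLIERS WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For locally convex problems, Bertsekas proposed lengthening every second step of the method of multipliers by a quadratic fit, up to twice the penalty parameter $c$. We ask what this rule does on nonconvex problems, and how far the ceiling $2c$ can be raised to $\tau c$. With exact global minimization we obtain two sharp answers. For constant $c$, the method converges on all problems that have a multiplier and a $\rho$-weakly convex primal function if and only if $c>2\rho$ and $\tau<3-2\rho/c$. If $c$ is multiplied by $\beta>1$ at each iteration, the constraint violation tends to zero on all feasible continuous problems with compact level sets if and only if $\tau<(1+\beta)^2/2$. The method solves all these problems for every $\beta>1$ if and only if $\tau\le2$. We also find the exact worst-case local rates under the second order sufficiency conditions. There the limit on $\tau$ is $3+2\sqrt2$ in general, and there is none in the locally convex case.

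**1. Introduction.** The method of multipliers of Hestenes [12] and Powell [14] alternates between minimizing an augmented Lagrangian and moving the multiplier along the constraint residual. The customary step size is the penalty parameter $c$. Bertsekas [2, §5] compared this choice with others and found two regimes. In the indefinite case with $c$ large, no fixed step does much better. In the locally convex case a longer step can help considerably. For this case he proposed a modified rule, in which every second step is obtained from a quadratic fit and then truncated to $[c,2c]$. The truncation serves the convergence proof, which shows that each single step reduces the multiplier error.

A user seldom knows which regime applies, so it is natural to ask what the modified rule does when convexity is absent. The analysis of single steps suggests failure: if the primal function has a direction of negative curvature, the constant step $2c$ is unstable however large $c$ may be. We show that the modified rule is nevertheless safe, in three settings described below, and we determine in each how high the ceiling can be raised.

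The existing theory beyond [2]–[4] rests mainly on the identification of the method with the proximal point algorithm [15]. For convex programs, constant steps in $(0,2c)$ are admissible [8]. If the primal function becomes convex when $\frac12\rho\|u\|^2$ is added, the ordinary method needs $c>2\rho$ [13], and the admissible interval shrinks to $(0,2c-2\rho)$; see Combettes and Pennanen [7]. Evens, Pas, Latafat and Patrinos [9] generalize this interval and show that it is tight. For $\rho>0$ it never contains $2c$. In convex minimization it is known that short steps can pay for occasional long ones; see Grimmer [11], Altschuler and Parrilo [1], Wang, Ma, Yang and Zhou [16], and the related extrapolation rules of [17]. We borrow from this work the idea of analyzing several steps together. These results, however, rely on a Lipschitz bound for the gradient and do not treat the rule of [2]. For arbitrary nonconvex problems there is no such bound, and the standard convergence theorems assume or enforce restrictions on the size of the multipliers [4, Prop. 2.1], [5], [6]. We know of no earlier analysis of the modified rule without convexity.

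Table 1 lists our limits on the ceiling $\tau c$. Each is necessary and sufficient for the stated property to hold throughout the class. The first two rows assume exact global minimization.

TABLE 1

| Problem class | Penalty | Property | Limit |
|---|---|---|---|
| $\rho$-weakly convex primal function, multiplier exists | constant, $c>2\rho$ | global convergence | $\tau<3-2\rho/c$ |
| Feasible, continuous, compact level sets | $c_0\beta^k$, $\beta>1$ | violation tends to zero | $\tau<(1+\beta)^2/2$ |
| Second order sufficiency | constant, ordinary ratio below 1 | local convergence | $\tau<3+2\sqrt2$ |
| Same, and locally convex | constant | local convergence | none |

The first two limits exceed 2, and they tend to 2 as $c\downarrow2\rho$ and $\beta\downarrow1$. Thus the ceiling chosen in [2] for the convex case is exactly the largest that adds no requirement on $c$ or $\beta$ in the nonconvex case.

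We state the algorithm in §2. Weakly convex primal functions are treated in §3, and arbitrary nonconvex problems in §4. In §5 we compute the local rates, which show what the rule gains under local convexity and what it can lose otherwise.

**2. The modified method of multipliers.** Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in X,\quad h(x)=0,\tag{1}$$

where $X\subset\mathbb R^n$, $f:X\to\mathbb R$, $h:X\to\mathbb R^m$, and the optimal value $f^*$ is finite. Inequality constraints may be included through nonnegative slack variables. Vectors are columns and $u'v$ is the inner product. Let

$$l(x,\lambda,c)=f(x)+\lambda'h(x)+\tfrac12c\|h(x)\|^2 .$$

Given $\lambda_k$ and $c_k>0$, we find a minimizer $x_k$ of $l(\cdot,\lambda_k,c_k)$, write $h_k=h(x_k)$, and set

$$\lambda_{k+1}=\lambda_k+\theta_kc_kh_k.\tag{2}$$

The minimization is global over $X$ in §§3 and 4, and local in §5.

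Iterations $2k$ and $2k+1$ form a *cycle*. For a fixed $\tau\ge1$, Algorithm M($\tau$) takes $\theta_{2k}=1$ and $\theta_{2k+1}=\theta(s)$, where

$$s=\frac{h_{2k}'h_{2k+1}}{\|h_{2k+1}\|^2},\qquad
\theta(s)=\begin{cases}1&\text{if } s<1,\\ \min\{\tau,\ s/(s-1)\}&\text{if } s\ge1.\end{cases}\tag{3}$$

If $h_{2k+1}=0$ we take $\theta_{2k+1}=1$. The number $s/(s-1)$ is the factor given by the quadratic fit, and $\theta(s)$ is the point of $[1,\tau]$ nearest to it. Hence M(1) is the ordinary method, and M(2) is the rule (55), (57), (60), (61) of [2]. At $s=1$ the fitted function is linear and we read $s/(s-1)$ as $+\infty$. This convention affects only the cases of equality in the first two rows of Table 1. Except in Proposition 7, $\tau$ is finite.

Observe that $\theta_{2k+1}>1$ is possible only if

$$h_{2k}'h_{2k+1}\ge\|h_{2k+1}\|^2,\tag{4}$$

and that (4) implies $\|h_{2k+1}\|\le\|h_{2k}\|$. Apart from Proposition 7, our convergence proofs use only this fact and $1\le\theta_{2k+1}\le\tau$. They therefore cover any other fit, provided that the step is lengthened only when (4) holds.

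The primal function of (1) is

$$p(u)=\inf\{f(x): x\in X,\ h(x)=u\}.$$

Under global minimization, $h_k$ minimizes $p(u)+\lambda_k'u+\frac12c_k\|u\|^2$, and

$$f(x_k)=p(h_k),\qquad l(x_k,\lambda_k,c_k)\le f^*.\tag{5}$$

**3. Global convergence for weakly convex primal functions.** Fix $\rho\ge0$ and let

$$P(u)=p(u)+\tfrac12\rho\|u\|^2,\qquad g_\rho(y)=\inf_u\{P(u)+y'u\}.$$

The dual functional $g_\rho$ is upper semicontinuous and does not exceed $f^*$.

*Assumption A.* The function $P$ is convex, the multiplier set $\Lambda^*=\{y:g_\rho(y)=f^*\}$ is nonempty, and the minimizers $x_k$ exist.

Convexity of $P$ is what we mean by $\rho$-weak convexity of $p$. Convex programs correspond to $\rho=0$. We first show that, whenever a long step is allowed, the preceding ordinary step has made additional progress.

PROPOSITION 1. *Let Assumption A hold and let $\lambda^*\in\Lambda^*$. Consider a cycle in which* (4) *holds, number its iterations* 0 *and* 1, *and put $\alpha=\theta_1c_1$. Then*

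$$\begin{aligned}\|\lambda_0-\lambda^*\|^2-\|\lambda_2-\lambda^*\|^2\ \ge\ &c_0(c_0-2\rho)\big(\|h_0\|^2-\|h_1\|^2\big)\\&+(c_0+\alpha)(c_0+2c_1-2\rho-\alpha)\|h_1\|^2.\end{aligned}\tag{6}$$

*Proof.* Put $y_k=\lambda_k+(c_k-\rho)h_k$. Since $h_k$ minimizes $P(u)+\lambda_k'u+\frac12(c_k-\rho)\|u\|^2$ and $P$ is convex, $-y_k$ is a subgradient of $P$ at $h_k$. Thus $g_\rho(y_k)=P(h_k)+y_k'h_k$, and

$$g_\rho(y)\le g_\rho(y_k)+h_k'(y-y_k)\qquad\forall y.\tag{7}$$

Let $\phi_k=f^*-g_\rho(y_k)\ge0$. Taking $y=\lambda^*$ in (7) gives

$$(\lambda_k-\lambda^*)'h_k\le-\phi_k-(c_k-\rho)\|h_k\|^2.$$

Consequently, for every $a\ge0$ and whether or not (4) holds,

$$\|\lambda_k+ah_k-\lambda^*\|^2\le\|\lambda_k-\lambda^*\|^2-2a\phi_k-a(2c_k-2\rho-a)\|h_k\|^2.\tag{8}$$

Since $\lambda_1=\lambda_0+c_0h_0$, we have $y_1-y_0=\rho h_0+(c_1-\rho)h_1$. Using (7) with $k=1$ and $y=y_0$, and then (4), we obtain

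$$\phi_0-\phi_1\ge\rho h_0'h_1+(c_1-\rho)\|h_1\|^2\ge c_1\|h_1\|^2.\tag{9}$$

Now add (8) for $(k,a)=(0,c_0)$ and $(1,\alpha)$. By (9) and $\phi_1\ge0$, the left side of (6) is at least

$$c_0(c_0-2\rho)\|h_0\|^2+\big[2c_0c_1+\alpha(2c_1-2\rho-\alpha)\big]\|h_1\|^2,$$

which equals the right side. Q.E.D.

For $\rho=0$, (8) and (9) are standard proximal point inequalities (cf. [16, Lemma 3.1]). The role of (4) is to remove $\rho$ from (9), so that the dual gap decreases as it would in a convex program.

PROPOSITION 2. *Let Assumption A hold. Suppose that $\inf_kc_k>2\rho$ and that, for some $\gamma\in[0,1)$,*

$$(\tau-2)c_{2k+1}\le\gamma(c_{2k}-2\rho)\qquad\forall k.\tag{10}$$

*Then for every $\lambda_0$, the sequence $\{\lambda_k\}$ generated by* M($\tau$) *converges to a point of $\Lambda^*$, $h(x_k)\to0$, and $f(x_k)\to f^*$. Condition* (10) *is automatic if $\tau\le2$.*

*Proof.* Let $\lambda^*\in\Lambda^*$ and consider the decrease of $\|\lambda-\lambda^*\|^2$ over a cycle. If (4) holds, then (10) gives $c_0+2c_1-2\rho-\alpha\ge(1-\gamma)(c_0-2\rho)$. Since $\|h_1\|\le\|h_0\|$, the decrease is by (6) at least

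$$(1-\gamma)c_0(c_0-2\rho)\|h_0\|^2.$$

If (4) fails, both steps are ordinary, and by (8) the decrease is at least

$$c_0(c_0-2\rho)\|h_0\|^2+c_1(c_1-2\rho)\|h_1\|^2.$$

Hence $\|\lambda_{2k}-\lambda^*\|$ is nonincreasing and the decreases tend to zero. The numbers $c_k$ and $1-2\rho/c_k$ are bounded away from zero, so $c_{2k}h_{2k}\to0$ and $h_k\to0$.

It follows that $y_{2k}-\lambda_{2k}\to0$ and, by (7), that $\phi_{2k}\le h_{2k}'(\lambda^*-y_{2k})\to0$. By upper semicontinuity, every limit point of $\{\lambda_{2k}\}$ belongs to $\Lambda^*$. Taking such a point as $\lambda^*$ shows that $\{\lambda_{2k}\}$ converges to it. So does $\lambda_{2k+1}=\lambda_{2k}+c_{2k}h_{2k}$. Finally, (5) and $g_\rho(\lambda^*)=f^*$ give

$$f^*-\lambda^{*\prime}h_k-\tfrac12\rho\|h_k\|^2\le f(x_k)\le f^*-\lambda_k'h_k,$$

so that $f(x_k)\to f^*$. Q.E.D.

For a constant penalty, neither condition on the parameters can be weakened.

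PROPOSITION 3. *Let $c_k=c$ for all $k$. The conclusions of Proposition* 2 *hold for all problems satisfying Assumption A and all $\lambda_0$ if and only if*

$$c>2\rho\quad\text{and}\quad\tau<3-2\rho/c.\tag{11}$$

*Proof.* Condition (11) implies (10) for a suitable $\gamma$, which proves sufficiency. For necessity we exhibit periodic sequences with $|h_k|\ge1$. In all cases $n=m=1$ and $h(x)=x$.

Suppose that $c\le2\rho$. Take $X=[-1,1]$, $f(x)=-\frac12\rho x^2$ and $\lambda_0=c/2$. Then $x_0=-1$, $\lambda_1=-c/2$ and $x_1=1$. Thus (4) fails and $\lambda_2=\lambda_0$.

Suppose that $c>2\rho$ and $\tau=3-2\rho/c$. In the same problem take $\lambda_0=2c-\rho$. Then $x_0=-1$, $\lambda_1=c-\rho$ and $x_1=-1$. Thus $\theta_1=\tau$ and $\lambda_2=-\lambda_0$. By symmetry, $\lambda_4=\lambda_0$.

Suppose that $c>2\rho$ and $\tau>3-2\rho/c$. Choose $s>1$ so close to 1 that $\theta(s)=\tau$ and

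$$a=\tfrac12(\tau-s)c-(c-\rho)>0.$$

Put $b=a+c+\rho(s-1)$. Since $0<a<b$, there is an even, infinitely differentiable, strongly convex function $P$ with slope $a$ at 1 and slope $b$ at $s$. Take $X=\mathbb R$, $f(x)=P(x)-\frac12\rho x^2$, and

$$\lambda_0=\tfrac12(\tau+s)c=b+(c-\rho)s.$$

Then $x_0=-s$, so $\lambda_1=\frac12(\tau-s)c=a+c-\rho$ and $x_1=-1$. Hence $\lambda_2=\lambda_1-\tau c=-\lambda_0$, and again $\lambda_4=\lambda_0$. Q.E.D.

The limit $3c-2\rho$ for the long step thus exceeds the limit $2c-2\rho$ for a constant step by exactly $c$. The implicit test (4) is essential. If the steps $c$ and $2c$ are simply alternated on the problem $X=\mathbb R$, $f(x)=-\frac12\rho x^2$, $h(x)=x$, then each cycle multiplies $\lambda$ by $\rho(c+\rho)/(c-\rho)^2$. This exceeds 1 for $2\rho<c<3\rho$.

**4. Global convergence with increasing penalty parameter.** We now drop convexity, differentiability and the existence of multipliers. Integer programs over finite sets, for instance, are included.

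*Assumption B.* Problem (1) is feasible, $X$ is closed, $f$ and $h$ are continuous, and the sets $\{x\in X:f(x)\le a\}$ are bounded. Furthermore, $c_k=c_0\beta^k$ with $\beta>1$.

The minimizers $x_k$ then exist, and they may be chosen arbitrarily when they are not unique. Define

$$\sigma_k=\max\{0,\ f^*-f(x_{2k}),\ f^*-f(x_{2k+1})\},\qquad E_k=\sqrt{2c_{2k+1}\sigma_k},$$

$$Q=\max\Big\{1,\ \frac{(2\tau-1)\beta}{\beta+2}\Big\}.$$

The sequence $\{\sigma_k\}$ is bounded because $f$ is bounded below on $X$. The first estimate below is the known bound for an ordinary step, obtained by comparison with a feasible point (see, e.g., [10]). The second controls the long step.

PROPOSITION 4. *Under Assumption B, Algorithm* M($\tau$) *satisfies*

$$\|\lambda_j+c_jh_j\|\le\|\lambda_j\|+E_k,\qquad j=2k,\ 2k+1,\tag{12}$$

$$\|\lambda_{2k+2}\|\le Q\|\lambda_{2k}\|+(Q+\tau)E_k.\tag{13}$$

*Proof.* Number the iterations of the cycle 0 and 1, and write $E=E_k$. By (5), $\delta_j=f^*-l(x_j,\lambda_j,c_j)$ is nonnegative. Expanding the square gives, for any $\theta$,

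$$\|\lambda_j+\theta c_jh_j\|^2=\|\lambda_j\|^2+2\theta c_j[f^*-f(x_j)-\delta_j]+\theta(\theta-1)c_j^2\|h_j\|^2.\tag{14}$$

The case $\theta=1$ yields (12). If $\theta_1=1$, two applications of (12) yield (13).

Suppose that $\theta_1>1$, so that (4) holds. The point $x_1$ was a candidate in the first minimization, and therefore

$$l(x_0,\lambda_0,c_0)\le l(x_1,\lambda_0,c_0)=l(x_1,\lambda_1,c_1)-c_0h_0'h_1-\tfrac12(c_1-c_0)\|h_1\|^2.$$

By (4) and $\delta_1\ge0$, this implies $\delta_0\ge\frac12(c_0+c_1)\|h_1\|^2$. Put $a=\|\lambda_1\|$ and $z=c_1\|h_1\|$. From (14) for $j=0$ and $j=1$,

$$a^2+\frac{1+\beta}{\beta^2}z^2\le\|\lambda_0\|^2+E^2,\tag{15}$$

$$\|\lambda_2\|^2\le a^2+\tau(\tau-1)z^2+\tau E^2.\tag{16}$$

By (12), $z\le2a+E$. Thus $\bar z=\min\{z,2a\}$ satisfies $z\le\bar z+E$. From (16) and the triangle inequality in $\mathbb R^3$,

$$\|\lambda_2\|\le\big[a^2+\tau(\tau-1)\bar z^2\big]^{1/2}+\tau E.$$

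We also have

$$a^2+\tau(\tau-1)\bar z^2\le Q^2\Big(a^2+\frac{1+\beta}{\beta^2}\bar z^2\Big).$$

Indeed, both sides are affine in $\bar z^2\in[0,4a^2]$, and the inequality holds at both endpoints by the definition of $Q$. Combining these relations with (15), we obtain $\|\lambda_2\|\le Q(\|\lambda_0\|+E)+\tau E$. Q.E.D.

We say that the algorithm *solves* (1) if, for every $\lambda_0$ and every choice of minimizers, $\{x_k\}$ is bounded and all its limit points are optimal.

PROPOSITION 5. *Let Assumption B hold.*

(a) *If $\tau<(1+\beta)^2/2$, then $h(x_k)\to0$ for every $\lambda_0$. If in addition the restriction of $p$ to $h(X)$ is upper semicontinuous at* 0, *then* M($\tau$) *solves* (1).

(b) *If $\tau<(3+\beta)/2$, then* M($\tau$) *solves* (1) *with no further assumption.*

(c) *If $\tau\ge(1+\beta)^2/2$, there is a problem with $X$ finite and a sequence generated by* M($\tau$) *for which $|h(x_k)|\ge1$ for all $k$.*

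*Proof.* (a) The hypothesis is equivalent to $Q<\beta^2$. Dividing (13) by $c_{2k+2}$ gives

$$\frac{\|\lambda_{2k+2}\|}{c_{2k+2}}\le\frac{Q}{\beta^2}\,\frac{\|\lambda_{2k}\|}{c_{2k}}+o(1).$$

Hence $\lambda_{2k}/c_{2k}\to0$. It follows from (12) that $\lambda_k/c_k\to0$, and then that $h_k\to0$. Under the additional assumption, $\limsup f(x_k)=\limsup p(h_k)\le f^*$. Thus $\{x_k\}$ is bounded and its limit points are optimal.

(b) Now $Q<\beta$, so $h_k\to0$ by (a). Any subsequence with $f(x_k)\le f^*-\varepsilon$, $\varepsilon>0$, would have a feasible limit point of value less than $f^*$. Therefore $\sigma_k\to0$. Dividing (13) by $\sqrt{c_{2k+2}}$ gives

$$\frac{\|\lambda_{2k+2}\|}{\sqrt{c_{2k+2}}}\le\frac Q\beta\,\frac{\|\lambda_{2k}\|}{\sqrt{c_{2k}}}+o(1).$$

Together with (12), this shows that $\|\lambda_k\|^2/c_k\to0$. By (5), $f(x_k)\le f^*+\|\lambda_k\|^2/(2c_k)$, and we conclude as in (a).

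(c) The function

$$\mu(s)=\frac{\theta(s)-\beta s}{1+\beta^2},\qquad s\ge1,$$

is continuous, decreases to $-\infty$, and satisfies $\mu(1)\ge\frac12$. Choose $s$ with $\mu=\mu(s)\in[\frac12,1)$. Take $X=\{0,\pm1,\pm s\}$, $f=0$ and $h(x)=x$. The minimizers are then the points of $X$ nearest to $-\lambda_k/c_k$.

Starting from $\lambda_0=c_0(s+\beta\mu)$, we get $x_0=-s$ and $\lambda_1=c_1\mu$. We may therefore take $x_1=-1$, and

$$\lambda_2=c_1[\mu-\theta(s)]=-c_2(s+\beta\mu).$$

By symmetry the pattern repeats with alternating signs. If $\tau>(1+\beta)^2/2$, we can choose $s>1$ and $\mu>\frac12$, and then all minimizers are unique. Q.E.D.

The additional assumption in (a) holds if $X$ is finite. By the implicit function theorem it also holds if $h$ is continuously differentiable and $\nabla h$ has rank $m$ at an optimal solution in the interior of $X$. Since $(3+\beta)/2>2$, while $(1+\beta)^2/2\to2$ as $\beta\downarrow1$, parts (b) and (c) give the following characterization.

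COROLLARY 5.1. *Algorithm* M($\tau$) *solves every problem satisfying Assumption B, for every $c_0>0$ and $\beta>1$, if and only if $\tau\le2$.*

**5. Convergence rate of the modified method.** We return to the setting of [2, §2]. Let $X=\mathbb R^n$, and let $f$ and $h$ be twice continuously differentiable. Let $(x^*,\lambda^*)$ satisfy the second order sufficiency conditions, with $\nabla h(x^*)$ of rank $m$. The penalty $c$ is constant and makes $\nabla_{xx}^2l(x^*,\lambda^*,c)$ positive definite, and $x_k$ is the local minimizer near $x^*$.

By [2, Proposition 1 and (10), (11)], the residual at this minimizer is a continuously differentiable function of $\lambda$ near $\lambda^*$. Its derivative $G_c(\lambda^*)$ is symmetric and negative definite. Writing $e_k=\lambda_k-\lambda^*$ and $R=I+cG_c(\lambda^*)$, we have

$$ch_k=-(I-R)e_k+o(\|e_k\|).\tag{17}$$

The spectral radius of $R$ is the convergence ratio of the ordinary method. In the locally convex case, $R$ is positive definite [2, (19)].

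We measure speed by the *cycle ratio* $\limsup_k\|e_{2k}\|^{1/k}$. Fix $r\in(0,1)$. Over all problems with $\|R\|\le r$, the worst cycle ratio of the ordinary method is $r^2$.

Define $\chi_\theta(t)=t[1-\theta(1-t)]$, and write $e=e_{2k}$ and $\theta=\theta_{2k+1}$. From (17) we obtain, uniformly for bounded $\theta$,

$$e_{2k+2}=\chi_\theta(R)e+o(\|e\|),\tag{18}$$

$$\begin{aligned}c^2h_{2k}'h_{2k+1}&=e'R(I-R)^2e+o(\|e\|^2),\\
c^2\big(h_{2k}'h_{2k+1}-\|h_{2k+1}\|^2\big)&=e'R(I-R)^3e+o(\|e\|^2).\end{aligned}\tag{19}$$

All our lower bounds come from one family of problems.

*Example.* Given $t_1,\dots,t_n\in(-1,1)$, consider

$$\text{minimize }\ \frac c2\sum_{i=1}^n\frac{t_i}{1-t_i}(x^i)^2\quad\text{subject to}\quad x=0.\tag{20}$$

Here $\lambda^*=0$, $R=\operatorname{diag}(t_i)$, and (17)–(19) hold without remainders. If $n=1$ and $t_1\neq0$, the ratio in (3) is $s=1/t_1$.

Now let $n=2$, and suppose that for some $\theta\in(1,\tau]$,

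$$\chi_\theta(t_1)=-\chi_\theta(t_2)\ne0.\tag{21}$$

Choose $\lambda_0\ne0$, as small as desired, so that the two components of $h_0$ have equal absolute values. Then $s=(t_1+t_2)/(t_1^2+t_2^2)$, which equals $\theta/(\theta-1)$ by (21). The algorithm therefore selects exactly the factor $\theta$. By (21), the components of $h_2$ again have equal absolute values. By induction,

$$\|e_{2k}\|=|\chi_\theta(t_1)|^k\|e_0\|\qquad\forall k.$$

PROPOSITION 6. *Let*

$$q=q(\tau,r)=\max\Big\{r^2,\ \max_{0\le t\le r}\big[(\tau-1)t-\tau t^2\big]\Big\}.$$

*If $\|R\|\le r$ and $q<1$, then* M($\tau$) *converges to $\lambda^*$ from all $\lambda_0$ sufficiently near $\lambda^*$, with cycle ratio at most $q$. Whatever the value of $q$, there is a problem* (20) *with $n\le2$ and $\|R\|\le r$ for which $\|e_{2k}\|=q^k\|e_0\|$ from arbitrarily small $e_0\ne0$.*

*Proof.* Write $e=e^++e^-$ according to the nonnegative and negative eigenvalues of $R$. For $\varepsilon>0$ define the norm $V(e)=\|e^+\|+\varepsilon\|e^-\|$.

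Let $1\le\theta\le\tau$. On $[0,r]$ we have $\chi_\tau(t)\le\chi_\theta(t)\le t^2$, and hence $|\chi_\theta|\le q$. On $[-r,0]$ we have $|\chi_\theta|\le2\tau$.

If $\theta=1$, then (18) gives $V(e_{2k+2})\le r^2V(e)+o(\|e\|)$. If $\theta>1$, then (4) holds. The matrix $R(I-R)^3$ is negative definite on the subspace of $e^-$. By (19) there is therefore a constant $K$, independent of $\varepsilon$, such that $\|e^-\|\le K\|e^+\|$ whenever $e$ is small and (4) holds. In both cases,

$$V(e_{2k+2})\le(q+2\tau K\varepsilon)V(e)+o(\|e\|).$$

Fixing a small $\varepsilon$ proves local convergence. Along a convergent sequence the estimate applies for every $\varepsilon>0$, so the cycle ratio is at most $q$.

For the last assertion, suppose first that $q=r^2$, and take $n=1$, $t_1=-r$. Then $s<0$ and all steps are ordinary. Otherwise $\tau>1$ and $q=-\chi_\tau(t_1)$ for some $t_1\in(0,r]$. Since $\chi_\tau(0)=0$ and $\chi_\tau(-t_1)=q+2\tau t_1^2$, there is $t_2\in(-t_1,0)$ with $\chi_\tau(t_2)=q$. The example applies with $\theta=\tau$. Q.E.D.

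The maximum of $(\tau-1)t-\tau t^2$ over $[0,1)$ is $(\tau-1)^2/(4\tau)$. Comparing it with 1 gives the local limit.

COROLLARY 6.1. *Algorithm* M($\tau$) *is locally convergent on every problem of this section with $\|R\|<1$ if and only if $\tau<3+2\sqrt2$.*

Some ceiling is thus indispensable on nonconvex problems, even quadratic ones. For the original rule,

$$q(2,r)=\begin{cases}r(1-2r),&0<r\le1/4,\\ 1/8,&1/4\le r\le1/\sqrt8,\\ r^2,&1/\sqrt8\le r<1.\end{cases}$$

The worst case is that of the ordinary method when $r\ge1/\sqrt8$. For small $r$, the modified rule may need nearly twice as many minimizations. In the locally convex case the comparison is reversed.

PROPOSITION 7. *Let $R$ be positive definite with $\|R\|\le r$, and let $1\le\tau\le\infty$. Put*

$$\nu=2\sqrt2-2,\qquad\theta^*=\frac1{1-\nu r},\qquad\bar\theta=\min\{\tau,\theta^*\}.$$

*Then* M($\tau$) *is locally convergent with cycle ratio at most $\chi_{\bar\theta}(r)$, and this value is attained on a problem* (20) *of the same class. In particular, for $\tau\ge\theta^*$ the worst cycle ratio is exactly*

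$$\frac{(3-2\sqrt2)\,r^2}{1-\nu r}.\tag{22}$$

*Proof.* We have $\chi_{\theta^*}(t)=\theta^*t(t-\nu r)$ and $\nu^2/4=1-\nu=3-2\sqrt2$. Thus the minimum of $\chi_{\theta^*}$ is

$$\chi_{\theta^*}(\nu r/2)=-\chi_{\theta^*}(r),$$

and $\chi_{\theta^*}(r)$ equals (22). On $[0,r]$, $\chi_\theta(t)$ is convex in $t$ and nonincreasing in $\theta$. It follows that

$$\max_{0\le t\le r}|\chi_{\bar\theta}(t)|=\chi_{\bar\theta}(r)\le r^2.$$

Define the norm $N(e)=[e'(I-R)R^{-1}e]^{1/2}$. For $e\ne0$, the convex quadratic $\theta\mapsto N(\chi_\theta(R)e)^2$ is minimized at

$$\hat\theta=\frac{e'R(I-R)^2e}{e'R(I-R)^3e}\in\Big[1,\frac1{1-r}\Big].$$

Both quadratic forms here are positive definite. By (19), $s>1$ and $s/(s-1)=\hat\theta+o(1)$ for small $e$. Hence $\theta_{2k+1}$ is bounded and lies within $o(1)$ of the minimizer over $[1,\tau]$. By (18),

$$N(e_{2k+2})\le N(\chi_{\bar\theta}(R)e)+o(\|e\|)\le\chi_{\bar\theta}(r)N(e)+o(\|e\|).$$

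This proves local convergence and the upper bound.

If $\tau\ge\theta^*$, the bound is attained in the example with $t_1=r$, $t_2=\nu r/2$ and $\theta=\theta^*$. If $\tau<\theta^*$, take $n=1$ and $t_1=r$. Then $s/(s-1)=1/(1-r)>\tau$, and each cycle multiplies the error by $\chi_\tau(r)$. Q.E.D.

For quadratic problems, [2, §5] states the bound $(1-1/\kappa)r^2$ per cycle, where $\kappa$ is the condition number of the ordinary dual Hessian. The gain it guarantees disappears as $\kappa\to\infty$. Formula (22) is independent of $\kappa$, and it applies to the original rule whenever $r\le(1+\sqrt2)/4\approx0.60$. It improves on $r^2$ by a factor that tends to $3+2\sqrt2\approx5.83$ as $r\to0$.

**6. Conclusions.** The quadratic fit of [2] contains the implicit test (4), which permits a long step only after the preceding step has made enough progress to pay for it. With the ceiling $2c$, the modified method therefore converges on weakly convex problems under the same condition on $c$ as the ordinary method. It also solves every problem satisfying Assumption B for every geometric growth factor. No larger ceiling has either property.

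Our global results assume exact global minimization of the augmented Lagrangian. One limit also remains undetermined. For a fixed $\beta$ and problems with a discontinuous primal function, Proposition 5 places the critical $\tau$ for optimality, as opposed to feasibility, only between $(3+\beta)/2$ and $(1+\beta)^2/2$.
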